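# Bounding Geometric Measures with Many Subgradients: Sharp Trade-offs and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for norm-regularized estimators depend on two Gaussian widths and a restricted norm compatibility constant. For sign-invariant norms on $\mathbb R^p$, Chen and Banerjee bounded the measures that involve the tangent cone using one subgradient. We ask what is gained by using $M$ subgradients. For the compatibility constant and polynomial $M$, the best choice overestimates by a worst-case factor of order exactly $p\log(2M)/M+\sqrt p$. Progress thus stops at about $\sqrt p\log p$ subgradients. For larger $M$ we determine the factor up to the square root of a logarithm. For a tangent cone of large statistical dimension $d$, the worst-case factor is $(\pi+o(1))\log\frac{p}{d+\log M}$, and the SLOPE norm attains it. A similar formula holds for the unit ball.

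## 1 Introduction

Consider estimating a structured vector $\theta\in\mathbb R^p$ from $n$ noisy Gaussian measurements, using a norm $R$ to promote the structure. Let $\Omega$ be the unit ball of $R$, and let $\mathcal T=\operatorname{cone}\{v:R(\theta+v)\le R(\theta)\}$ be the tangent cone. Write $w(\mathcal A)=\mathbb E\sup_{v\in\mathcal A}\langle g,v\rangle$, where $g$ is standard Gaussian. Once $n$ exceeds a constant multiple of $w^2(\mathcal T\cap\mathbb S^{p-1})$, the generalized Dantzig selector has error $O(\Psi\,w(\Omega)/\sqrt n)$ [2]. Here

$$\Psi=\sup_{v\in\mathcal T\setminus\{0\}}R(v)/\|v\|_2$$

is the restricted norm compatibility. Related guarantees appear in [3, 4, 5].

The cone $\mathcal T$ is determined by the entire subdifferential $\partial R(\theta)$, which may be hard to describe. Chen and Banerjee [1] observed that when $R$ is invariant under sign changes, each subgradient $u$ places $\mathcal T$ inside the tangent cone of the weighted $L_1$ seminorm $\|v\|_u=\sum_i|u_i||v_i|$. They derived general bounds from one such inclusion. Several subgradients can be combined by intersecting their cones, and all of them together recover the closure of $\mathcal T$. How fast do the bounds improve along the way?

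In this paper we answer that question for all three measures. The worst-case losses with the best $M$ subgradients are as follows.

| Measure | Loss factor | Range |
|---|---|---|
| $w^2(\Omega)$ | $(\pi+o(1))\log\frac p{1+\log M}$ | $\log M=o(p)$ |
| $w^2(\mathcal T\cap\mathbb S^{p-1})\approx d$ | $(\pi+o(1))\log\frac p{d+\log M}$ | $d\to\infty$, $d+\log M=o(p)$ |
| $\Psi$ | $\Theta\big(\frac{p\log(2M)}M+\sqrt p\big)$ | $M\le p^{O(1)}$ |
| $\Psi$ | between $c\sqrt{\frac p{\log M}}$ and $C\sqrt{\frac p{\log M}\log\frac{ep}{\log M}}$ | $p\le M\le e^p$ |

The third row is our main result. It is equivalent to a sharp bound for approximating a sign-invariant norm by a maximum of $M$ weighted $L_1$ seminorms.

The closest earlier work on such approximation is that of Barvinok [6]. For arbitrary norms he obtains distortion $O(\sqrt p)$ from $O(p)$ linear functionals, and his theorem supplies the upper bound in the fourth row. It does not apply when $M<p$. Approximations of set functions within $\sqrt p$ times logarithmic factors appear in [7, 8]. We show that order $\sqrt p\log p$ weighted $L_1$ seminorms are necessary and sufficient for distortion $O(\sqrt p)$.

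For the widths, a logarithmic loss at $M=1$ reflects the classical comparison of Gaussian and Rademacher averages [9]. Our concern is the exact dependence on $M$. Sparsification results for Gaussian suprema [10] approximate a supremum in mean, but do not produce sets that contain $\Omega$ or $\mathcal T$.

Section 2 sets up the problem. Section 3 proves the upper bounds and Section 4 their tightness. Section 5 treats three familiar norms, and Section 6 concludes.

## 2 Background

Throughout, $R$ is a sign-invariant norm with dual $R^*$. Both are nondecreasing in the magnitude of each entry. Absolute values and inequalities of vectors are entrywise, $h_K$ is the support function of $K$, and $\beta=\mathbb E|g_1|=\sqrt{2/\pi}$. The letters $c,C$ denote positive universal constants. Asymptotic statements concern $p\to\infty$.

We assume $\theta\ne0$ and, after changing signs, $\theta\ge0$. Let $S=\operatorname{supp}\theta$ and $s=|S|$. The polar of $\mathcal T$ is the closed convex cone $\mathcal N=\{tu:t\ge0,\ u\in\partial R(\theta)\}$. Every $y\in\mathcal N$ satisfies $y_S\ge0$ and $|y|\in\mathcal N$.

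We measure a convex cone $\mathcal K$ by its statistical dimension

$$\delta(\mathcal K)=\mathbb E\operatorname{dist}^2(g,\mathcal K^\circ)=\mathbb E\Big(\sup_{v\in\mathcal K,\ \|v\|_2\le1}\langle g,v\rangle\Big)^2 .$$

It differs from $w^2(\mathcal K\cap\mathbb S^{p-1})$ by at most $1$ [4, Proposition 10.2]. Put $\delta=\delta(\mathcal T)$. As noted in [1], $\mathcal T$ contains $-|v_S|$ for every $v$, so

$$s\le2\delta,\qquad R(v_S)\le\Psi\|v_S\|_2. \tag{1}$$

A finite nonempty set $U\subseteq\partial R(\theta)$ gives the outer cone

$$\mathcal T_U=\Big\{v:\ \langle u_S,v_S\rangle+\sum_{i\notin S}|u_i||v_i|\le0\ \text{ for all }u\in U\Big\}\supseteq\mathcal T .$$

Scaling $u$ does not change its constraint, so we may choose $U$ from $\mathcal N$. Define

$$\delta_M=\inf_{|U|\le M}\delta(\mathcal T_U),\qquad \Psi_M=\inf_{|U|\le M}\ \sup_{v\in\mathcal T_U\setminus\{0\}}\frac{R(v)}{\|v\|_2}.$$

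For the unit ball we allow subgradients at arbitrary points. Thus $w_M$ is the infimum of $w(\Omega_U)$, where $\Omega_U=\{v:\max_{u\in U}\|v\|_u\le1\}$ and $U$ consists of at most $M$ points of the dual unit ball.

The next lemma shows that $\mathcal T_U$ uses all the information in $U$.

**Lemma 1** *For every finite nonempty $U\subseteq\partial R(\theta)$ and $\epsilon\in(0,1)$, there is a sign-invariant norm $R'$ with $(1-\epsilon)R\le R'\le R$ and $U\subseteq\partial R'(\theta)$, whose tangent cone at $\theta$ is $\mathcal T_U$.*

*Proof:* Take $R'=\max\{(1-\epsilon)R,\ \max_{u\in U}\|\cdot\|_u\}$. Each $\|\cdot\|_u$ is at most $R$, with equality at $\theta$. Hence $R'=\max_{u\in U}\|\cdot\|_u$ near $\theta$, and the claims follow. ∎

Consequently, no argument based only on $M$ subgradients and upper bounds for the norm can improve on $\delta_M$ or $\Psi_M$. Theorems 4 and 5 of [1] are arguments of this kind with $M=1$.

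## 3 General Analysis for $M$ Subgradients

### 3.1 Width of the unit ball

For both widths, we record where $g$ is unusually large and assign one subgradient to each likely record.

**Lemma 2** *Suppose $\log^3p\le L=\log M=o(p)$. There are $a>0$ and $\mathcal Y\subset\mathbb Z_+^p$, with $0\in\mathcal Y$ and $|\mathcal Y|\le M$, such that $Y=(\lfloor|g_i|/a\rfloor)_{i\le p}$ satisfies, for large $p$,*

$$\mathbb P(Y\notin\mathcal Y)\le p^{-4},\qquad |g|\le t\,\mathbb E\big[|g|\bigm|Y\big],\qquad\text{where } t^2=(\pi+o(1))\log(p/L).$$

*Proof:* Let $b=\lfloor L/(3\log(p/L))\rfloor$ and $\mathcal Y=\{y:\sum_iy_i\le b\}$. Then $\log|\mathcal Y|\le b\log(2ep/b)\le L$ for large $p$.

Set $a^2=2\log(6p/b)=(2+o(1))\log(p/L)$. For large $a$,

$$\mathbb Ee^{Y_i}\le1+\sum_{j\ge1}e^{j-a^2j^2/2}\le1+3e^{-a^2/2}=1+\frac b{2p}.$$

Therefore $\mathbb P(Y\notin\mathcal Y)\le e^{-b/2}\le p^{-4}$.

Take $t=a/\mathbb E[|g_1|\mid|g_1|<a]=(1+o(1))a/\beta$. The entrywise inequality holds where $Y_i=0$ by the choice of $t$. Where $Y_i\ge1$, it follows from $aY_i\le|g_i|<2aY_i$ and $t\ge2$. ∎

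**Theorem 3** *If $\eta=(1+\log M)/p\to0$, then uniformly over $R$,*
$$w_M^2\le(\pi+o(1))\,w^2(\Omega)\log(1/\eta).$$

*Proof:* Jensen's inequality gives $\beta R^*(\mathbf 1)\le\mathbb ER^*(|g|)=w(\Omega)$. If $U$ contains $\mathbf 1/R^*(\mathbf 1)$, it follows that

$$\sup_{v\in\Omega_U}\langle g,v\rangle\le\|g\|_\infty\,w(\Omega)/\beta. \tag{2}$$

When $\log M<\log^3p$, this and $\mathbb E\|g\|_\infty\le\sqrt{2\log2p}$ suffice.

Otherwise put $\mu(y)=\mathbb E[|g|\mid Y=y]$ and $U=\{\mu(y)/R^*(\mu(y)):y\in\mathcal Y\}$. On the event $Y\in\mathcal Y$ the supremum is at most $tR^*(\mu(Y))$, whose mean is at most $t\,w(\Omega)$. Since $0\in\mathcal Y$, bound (2) still applies, and the complementary event contributes $o(w(\Omega))$. ∎

### 3.2 Width of the tangent cone

**Theorem 4** *If $d\ge\max\{\delta,1\}$ and $\eta=(d+\log M)/p\to0$, then uniformly over $R$ and $\theta$,*
$$\delta_M\le(\pi+o(1))\,d\log(1/\eta).$$

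*Proof:* For $y\ge0$, let $\mathcal B(y)=\{x:x_S=y_S,\ |x_{S^c}|\le y_{S^c}\}$. The distance from $g$ to $\mathcal B(y)$ is $1$-Lipschitz in $y$. If $y\in U$, then $\mathcal B(ty)\subseteq\mathcal T_U^\circ$ for all $t\ge0$.

Let $Y$ be any discrete function of $|g_{S^c}|$, and let $\Pi$ be the projection onto $\mathcal N$. Put $\bar g=(g_S,|g_{S^c}|)$ and

$$u(Y)=\mathbb E\big[|\Pi g|\bigm|Y\big]\in\mathcal N,\qquad\mu(Y)=\mathbb E[\bar g\mid Y].$$

Since $\Pi g$ is nonnegative on $S$, we have $\|\bar g-|\Pi g|\|_2\le\|g-\Pi g\|_2$. Hence $\mathbb E\|u(Y)-\mu(Y)\|_2^2\le\delta$. Also $\mu(Y)_S=0$. The triangle inequality in $L^2$ gives

$$\Big(\mathbb E\operatorname{dist}^2\big(g,\mathcal B(tu(Y))\big)\Big)^{1/2}\le t\sqrt\delta+\Big(s+\sum_{i\notin S}\mathbb E\big(|g_i|-t\mu_i(Y)\big)_+^2\Big)^{1/2}. \tag{3}$$

Suppose first that $\log M\ge\max\{d,\log^3p\}$. Use $Y,\mathcal Y,t$ from Lemma 2, restricted to $S^c$, and let $U=u(\mathcal Y)$. The sum in (3) vanishes. The event $Y\notin\mathcal Y$ contributes at most $\mathbb E[\|g\|_2^2;Y\notin\mathcal Y]=o(1)$ to $\delta(\mathcal T_U)$. By (1), $\delta_M\le(t+\sqrt2)^2d+o(1)$, as required.

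In the remaining case $\log(1/\eta)\sim\log(p/d)$. Take $Y$ constant and $t^2=\pi\log(p/d)$. Since $\mathbb E(|g_1|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$, the sum in (3) is at most $d$. Thus $\delta_M\le(t+\sqrt3)^2d$. ∎

### 3.3 The compatibility constant

For $p\ge2$, define the worst-case loss $\Lambda(p,M)=\sup_{R,\theta}\Psi_M/\Psi$. We first reduce it to an approximation problem.

For compact convex $K\subset\mathbb R_+^p$, let $\alpha_M(K)$ be the infimum of all $\alpha\ge1$ for which some $u^1,\dots,u^M\in K$ satisfy

$$h_K(v)\le\alpha\max_j\langle u^j,v\rangle\quad\text{for all }v\ge0 .$$

Put $\Gamma(p,M)=\sup_K\alpha_M(K)$. This is nondecreasing in $p$ and nonincreasing in $M$.

**Lemma 5** $\ \Gamma(p-1,M)/\sqrt8\le\Lambda(p,M)\le\Gamma(p-1,M)+2$.

*Proof:* For the upper bound, (1) settles the case $s=p$. Otherwise let

$$K=\{y_{S^c}:\ y\in\mathcal N,\ y\ge0,\ \|y_S\|_2\le\Psi\}.$$

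This convex set is compact, because $R^*(y)R(\theta)=\langle y_S,\theta_S\rangle$ on $\mathcal N$.

Given $v$, choose $z\ge0$ supported on $S^c$ with $R^*(z)\le1$ and $\langle z,|v|\rangle=R(v_{S^c})$. Then

$$\operatorname{dist}(z,\mathcal N)=\sup_{x\in\mathcal T,\ \|x\|_2\le1}\langle z,x\rangle\le\Psi .$$

The nearest point of $\mathcal N$ is nonnegative, so its restriction to $S^c$ lies in $K$. Thus $R(v_{S^c})\le h_K(|v_{S^c}|)+\Psi\|v\|_2$.

Fix $\alpha>\alpha_M(K)$. Take $M$ points of $K$ achieving $\alpha$, and let $U$ consist of corresponding vectors $y^j\in\mathcal N$. For $v\in\mathcal T_U$,

$$\langle y^j_{S^c},|v_{S^c}|\rangle\le-\langle y^j_S,v_S\rangle\le\Psi\|v\|_2 .$$

Together with (1), this gives $R(v)\le(\alpha+2)\Psi\|v\|_2$.

For the lower bound, let $K\subset\mathbb R_+^{p-1}$ and $1\le\alpha<\alpha_M(K)$. (If $\alpha_M(K)=1$, use $\Lambda\ge1$.) Let $J$ be the set of coordinates on which $K$ vanishes. Write $v=(v_1,v')$ and set

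$$N(v')=h_K(|v'|)+\|v'_J\|_1,\qquad R(v)=|v_1|+\rho N(v'),\qquad\theta=e_1, \tag{4}$$

where $\rho$ is so large that $\rho N\ge\alpha\|\cdot\|_2$. Then $\mathcal T=\{v:\rho N(v')\le-v_1\}$, so $\Psi\le2$.

Any $M$ subgradients have the form $(1,\rho z^j)$, where $|z^j|$ is dominated outside $J$ by a point of $K$. Hence some $v'\ge0$ vanishing on $J$ has $N(v')>\alpha\max_j\langle|z^j|,v'\rangle$. With $v_1=-\rho N(v')/\alpha$, the vector $v$ lies in $\mathcal T_U$. It satisfies $\|v\|_2\le\sqrt2|v_1|$ and $R(v)\ge\alpha|v_1|$, so $\Psi_M\ge\alpha/\sqrt2$. ∎

The next proof starts from Lozanovskii's device of maximizing a product of coordinates [11]. We apply it to the entrywise maximum of $M$ points and follow it with two exchange arguments.

**Theorem 6** *For all $p,M\ge1$,*
$$\Gamma(p,M)\le C\Big(\frac{p\log(2M)}M+\sqrt p\Big).$$

*Proof:* Discard the coordinates on which $K$ vanishes. Let $u^0$ maximize $\sum_i\log u_i$ over $K$. First-order optimality gives

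$$\sum_ix_i/u^0_i\le p\quad\text{for all }x\in K. \tag{5}$$

In particular $\Gamma(p,1)\le p$. It therefore suffices to prove the bound using $M+2$ points. Put $\nu=p/M$.

*Step 1: few coordinates are large.* Choose $u^1,\dots,u^M\in K$ maximizing $\sum_i\log\max_{1\le j\le M}u^j_i$. Rescale the coordinates so that each of these maxima equals $1$. This does not change $\alpha_M(K)$ or (5).

Assign each coordinate to an index $j$ attaining its maximum. Some $j$ receives at most $\nu$ coordinates. For $x\in K$, replace this $u^j$ by $(u^j+x)/2$. Only the coordinates assigned to $j$ can lose, each by at most $\log2$. Every coordinate with $x_i\ge4$ gains at least $\log2$. By maximality,

$$|\{i:x_i\ge4\}|\le\nu\quad\text{for all }x\in K. \tag{6}$$

*Step 2: an exceptional set for each height.* For an integer $r\ge0$, choose $2^r$ points of $K$ so that the union $E_r$ of their sets $\{i:x_i\ge4\cdot2^r\}$ is as large as possible. Their average is at least $4$ on $E_r$, so $|E_r|\le\nu$ by (6). One of these points is solely responsible for at most $\nu2^{-r}$ elements of $E_r$. Exchanging it for an arbitrary $x\in K$ shows that

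$$|\{i\notin E_r:x_i\ge4\cdot2^r\}|\le\nu2^{-r}. \tag{7}$$

Let $r_0=\max\{0,\lfloor\log_2(\nu/M)\rfloor\}$, and let $r_1\ge r_0$ be the least integer with $2^{r_1}>\nu$. There are $\ell\le\log_2M+3$ integers in $[r_0,r_1]$. Set $E=\bigcup_{r=r_0}^{r_1}E_r$, so that $|E|\le\nu\ell$. For each $i\in E$, pick a point of $K$ maximizing the $i$th coordinate, and let $u^{M+1}$ be their average. If $E$ is empty, take any point of $K$.

*Step 3: the estimate.* Fix $x\in K$ and $v\ge0$, and put $F=\max_{0\le j\le M+1}\langle u^j,v\rangle$. Our scaling gives $\|v\|_\infty\le F$ and $\|v\|_1\le MF$. Split $\langle x,v\rangle$ into three parts.

- The coordinates in $E$ contribute at most $|E|\langle u^{M+1},v\rangle\le\nu\ell F$.
- Outside $E$, no entry of $x$ reaches $4\cdot2^{r_1}$, by (7). The entries that are at least $4\cdot2^{r_0}$ therefore sum to at most $\sum_{r=r_0}^{r_1-1}8\cdot2^r\cdot\nu2^{-r}\le8\nu\ell$. They contribute at most $8\nu\ell F$.
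- The remaining entries are below $4\cdot2^{r_0}$. If $M\le\sqrt p$, then $2^{r_0}\le\nu/M$, and they contribute at most $4\nu F$. If $M>\sqrt p$, then $r_0=0$. By (5), at most $\sqrt p$ entries exceed $\sqrt p\,u^0_i$, so the contribution is at most $\sqrt p\langle u^0,v\rangle+4\sqrt p\|v\|_\infty\le5\sqrt pF$.

Thus $h_K(v)\le(9\nu\ell+4\nu+5\sqrt p)F$. ∎

## 4 Tightness of the Bounds

### 4.1 The two widths

For $J\subseteq[p]$, define the sign-invariant convex body

$$K_J=\Big\{z\in\mathbb R^J:\ \|z\|_1\le(\beta+p^{-1/4})p,\ \ \sum_{i\in J}e^{|z_i|}\le4p\Big\}.$$

Since $\mathbb Ee^{|g_1|}<3$, Chebyshev's inequality gives $\mathbb P(g_J\in K_J)\ge1/2$ for large $p$. Gaussian isoperimetry [9] then gives

$$\mathbb E\operatorname{dist}^2(g_J,K_J)\le1. \tag{8}$$

**Lemma 7** *Suppose $(1+\log M)/p\le\eta\to0$. Put $q=\eta\log(1/\eta)$, define $a$ by $\mathbb P(|g_1|>a)=q$, and let $I=\{i\in J:|g_i|>a\}$. For $z^1,\dots,z^M\in K_J$, put $Z=\max_j\|z^j_I\|_1$. Then, uniformly in these points,*

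$$\big(\mathbb E(Z-\beta qp)_+^2\big)^{1/2}=o(qp),\qquad a^2/\beta^2=(\pi+o(1))\log(1/\eta).$$

*Proof:* For $0<\lambda\le1$ and $x\ge0$, we have $e^{\lambda x}-1\le\lambda x+\lambda^2e^x$. Hence

$$\mathbb Ee^{\lambda Z}\le M\exp\big(\lambda qp(\beta+p^{-1/4}+4\lambda)\big).$$

So $Z$ exceeds $qp(\beta+p^{-1/4}+4\lambda)+(\log M+x)/\lambda$ with probability at most $e^{-x}$. Choose $\lambda=(\log(1/\eta))^{-1/2}$. Then $(1+\log M)/\lambda\le\lambda qp$, which proves the first claim. The second follows from $a^2\sim2\log(1/q)$. ∎

**Lemma 8** *Suppose $s=o(p)$ and $\partial R(\theta)\subseteq\{b\}\times K_{S^c}$, where $D=\|b\|_2^2\ge1$. If $\eta=(D+\log M)/p\to0$, then $\delta_M\ge(\pi-o(1))D\log(1/\eta)$.*

*Proof:* Given $U$, apply Lemma 7 to the restrictions of its elements to $J=S^c$. Define $v_S=-Zb/D$, put $v_i=\operatorname{sign}(g_i)$ on $I$, and set the other entries to zero. Then $v\in\mathcal T_U$. As $g_S$ is centered and independent of $Z$,

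$$\mathbb E\langle g,v\rangle\ge aq(p-s),\qquad\mathbb E\|v\|_2^2\le qp+(1+o(1))\frac{(\beta qp)^2}D .$$

The term $qp$ is negligible because $qp/D\to\infty$. By Cauchy–Schwarz,

$$\delta(\mathcal T_U)\ge\frac{(\mathbb E\langle g,v\rangle)^2}{\mathbb E\|v\|_2^2}\ge(1-o(1))\frac{Da^2}{\beta^2}.\qquad∎$$

**Theorem 9** *Theorem 3 is asymptotically attained throughout its range. So is Theorem 4, provided $d\to\infty$. In both cases the extremal norm does not depend on $M$.*

*Proof:* For the cone, take $\theta=e_1$ and $R(v)=\sqrt{d-2}\,|v_1|+h_{K_J}(v_J)$ with $J=\{2,\dots,p\}$. By (8), $\delta\le\mathbb E\operatorname{dist}^2(g,\partial R(\theta))\le d$. Now apply Lemma 8.

For the ball, take $R=h_K$ with $K=K_{[p]}$. For large $p$, the body $K$ contains the Euclidean ball of radius $\log p$, because $\sum_ie^{|z_i|}\le p+\|z\|_1+e^{\|z\|_2}$. Hence $R^*(g)\le1+\operatorname{dist}(g,K)/\log p$, and (8) gives $w(\Omega)\le1+o(1)$.

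Given $U\subset K$, Lemma 7 shows that with probability tending to one, $Z\le(1+o(1))\beta qp$. Also $|I|=(1+o(1))qp$ with probability tending to one. The vector $\operatorname{sign}(g)_I$, divided by this upper bound for $Z$, then lies in $\Omega_U$. Thus $w(\Omega_U)\ge(1-o(1))a/\beta$. ∎

### 4.2 The compatibility constant

The factor $\log(2M)$ in Theorem 6 came from summing over heights. It cannot be removed.

**Lemma 10** *For $1\le M\le p/2$, we have $\Gamma(p,M)\ge cp\log(2M)/M$.*

The proof, a random construction, is in the supplementary material. We can now state the main result.

**Theorem 11** *Let $p\ge2$ and $A\ge1$. There is $c_A>0$, depending only on $A$, such that for $1\le M\le p^A$,*

$$c_A\Big(\frac{p\log(2M)}M+\sqrt p\Big)\le\Lambda(p,M)\le C\Big(\frac{p\log(2M)}M+\sqrt p\Big). \tag{9}$$

*For $p\le M\le e^p$,*

$$c\sqrt{\frac p{\log M}}\le\Lambda(p,M)\le C\sqrt{\frac p{\log M}\log\frac{ep}{\log M}}. \tag{10}$$

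*Proof:* By Lemma 5 and monotonicity, it suffices to prove these bounds for $\Gamma$. We may assume that $p$ is large.

*Proof of (9).* The upper bound is Theorem 6. When $M>p/2$, the term $p\log(2M)/M$ is $O(\sqrt p)$. In view of Lemma 10, it remains to show $\Gamma(p,M)\ge c_A\sqrt p$.

We use the polynomial designs of Nisan and Wigderson [12]. Choose a prime $q\in[\sqrt p/2,\sqrt p]$, and let $k=\lceil\log M/\log q\rceil=O(A)$, so that $k<q$. For each polynomial $f$ over $\mathbb F_q$ of degree at most $k$, let $x^f$ be the indicator of its graph in $\mathbb F_q^2$. Let $K$ be the convex hull of these $q^{k+1}$ vectors.

Given $u^j=\sum_f\lambda^j_fx^f$ for $j\le M$, some $f$ has $\sum_j\lambda^j_f\le M/q^{k+1}\le1/q$. Distinct graphs share at most $k$ points, so $\langle u^j,x^f\rangle\le k+1$ for all $j$. Since $h_K(x^f)=q$, we obtain $\Gamma(p,M)\ge q/(k+1)$.

*Proof of (10).* Suppose each of $X_1,\dots,X_M$ is a sum of independent $[0,1]$-valued variables and has mean at most $\mu$. Then

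$$\mathbb E\max_jX_j\le\log\sum_j\mathbb Ee^{X_j}\le2\mu+\log M. \tag{11}$$

Take $m=\lfloor p/B\rfloor$ disjoint blocks of size $B=\lceil\sqrt{p/\log M}\rceil$. Let $K$ be the product of their probability simplices, and let $v$ be the indicator of one independent uniform coordinate from each block. Always $h_K(v)=m$. By (11), any $M$ points of $K$ admit an outcome with $\max_j\langle u^j,v\rangle\le2m/B+\log M$. This proves the lower bound.

For the upper bound we use a consequence of [6, Theorem 1.1]. For $1\le k\le p$, every symmetric convex body $Q\subset\mathbb R^p$ contains a polytope $P$ with at most $8\binom{p+k}k$ vertices such that $Q\subseteq C\sqrt{p/k}\,P$. Apply this, within its span, to $Q=\{z:|z|\le x\text{ for some }x\in K\}$, and replace each vertex by a point of $K$ dominating it. The choice $k=\lfloor c\log M/\log(ep/\log M)\rfloor$ uses at most $M$ points when $c$ is small. If this $k$ is zero, Theorem 6 already gives the claim. ∎

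**Remark:** In (4), taking $\rho$ large makes $w(\Omega)$, $\delta$ and $\Psi$ all at most $2$. The error bound of [2] is then $O(1/\sqrt n)$. Yet replacing $\Psi$ by $\Psi_M$, for any polynomial $M$, can leave a bound of order at least $\sqrt{p/n}$, which is the rate without regularization.

The two widths are expectations, so they can be estimated by simulation even when subgradients do not certify them. Randomization does not rescue $\Psi$ in this way. The proof adapts the hidden-set argument of [7, 13].

**Proposition 12** *Let $p$ be large and $L=\log(20M)\le p-1$. Suppose a randomized algorithm adaptively queries $M$ nonzero points and receives the whole subdifferential at each. If, for every sign-invariant norm and $\theta=e_1$, it outputs a number in $[\Psi,\alpha\Psi]$ with probability at least $2/3$, then $\alpha\ge c\sqrt{p/L}$.*

*Proof:* Put $q=\sqrt{L/(p-1)}$ and $N(v')=2q\|v'\|_1+L\|v'\|_\infty$. Let $I\subseteq\{2,\dots,p\}$ contain each index independently with probability $q$. Define

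$$R_0(v)=|v_1|+\sqrt p\,N(v'),\qquad R_I(v)=\max\{R_0(v),\sqrt p\,\|v_I\|_1\}.$$

For fixed $v'\ne0$, the exponential Markov inequality with parameter $1/\|v'\|_\infty$ gives $\mathbb P(\|v_I\|_1\ge N(v'))\le e^{-L}$. So with probability at least $19/20$, the two norms coincide near every query made in the run on $R_0$, and the outputs agree.

The two tangent cones at $e_1$ coincide, and $\Psi\le2$ for $R_0$. With probability at least $19/20$ we have $|I|\ge q(p-1)/2$, and then $N(\mathbf 1_I)\le4q|I|$. The vector $(-\sqrt pN(\mathbf 1_I),\mathbf 1_I)$ then shows that $\Psi\ge1/(4\sqrt2q)$ for $R_I$. With positive probability both events occur and both outputs are correct. Hence $2\alpha\ge1/(4\sqrt2q)$. ∎

## 5 Application to Three Familiar Norms

**Example 1 (SLOPE).** Consider the ordered weighted $L_1$ norm $\sum_i\lambda_i|v|_i^\downarrow$ with the Gaussian-quantile weights of [14], given by $\mathbb P(|g_1|>\lambda_i)=i/p$. Let $\theta$ have $s$ distinct positive entries, with $s\to\infty$ and $s+\log M=o(p)$. We claim that

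$$\delta\le(2+o(1))s\log\frac ps,\qquad\delta_M=(2\pi+o(1))\,s\log\frac ps\,\log\frac p{s+\log M}. \tag{12}$$

The first bound corresponds to the known risk of SLOPE [15]. The second shows that this norm is a worst case for every such $M$.

After sorting, $\partial R(\theta)$ is the product of the point $(\lambda_1,\dots,\lambda_s)$ and the convex hull of the signed permutations of $(\lambda_{s+1},\dots,\lambda_p)$. Comparing sums with integrals gives $\sum_i\lambda_i\le\beta p$ and $\sum_ie^{\lambda_i}\le3p$. So Lemma 8 applies with $D=\sum_{i\le s}\lambda_i^2\sim2s\log(p/s)$.

To bound $\delta$, define $\psi$ by $\mathbb P(|g_1|>\psi(x))=e^{-x}$. This increasing function is Lipschitz, and $\lambda_i=\psi(\log(p/i))$. The $i$th largest of $p-s$ standard exponential variables has mean at most $\log(p/i)+1/i$ and variance at most $2/i$. Therefore

$$\delta\le s+D+\sum_{i\le p-s}\mathbb E\big(|g_{S^c}|_i^\downarrow-\lambda_{s+i}\big)_+^2\le s+D+C\sum_{i\le p}\Big(\frac1i+\log^2\Big(1+\frac si\Big)\Big).$$

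The right side is $D+O(s+\log p)\sim D$. Theorem 4 and Lemma 8 now give (12), since $\log\frac p{D+\log M}\sim\log\frac p{s+\log M}$.

**Example 2 (group Lasso).** Take disjoint groups of size $B$. Let the support of $\theta$ be a union of $G$ groups, and suppose there are $m\ge BG$ further groups. Then $\Psi\le2\sqrt G$ [5], whereas

$$\Psi_M\ge\sqrt{BG/10}\qquad\text{whenever }\log M\le m/\sqrt B .$$

Indeed, all subgradients share the same $u_S$, with $\|u_S\|_2^2=G$. By (11), there is an indicator $v'$ of one coordinate per inactive group with $\max_{u\in U}\|v'\|_u\le3m/\sqrt B$. Then $v=v'-3mu_S/(G\sqrt B)$ lies in $\mathcal T_U$. It has $R(v)\ge m$ and $\|v\|_2^2\le10m^2/(BG)$. In this range the bound is of order at least $\sqrt s$, as if there were no groups.

**Example 3 ($k$-support norm).** For the main example of [1], one subgradient loses nothing. By [16],

$$R(v)^2=\inf\Big\{\sum_iv_i^2/\xi_i:\ 0<\xi_i\le1,\ \sum_i\xi_i\le k\Big\}.$$

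On $\mathbb R^S$, the convex function $R^2$ therefore has a smooth majorant touching it at $\theta$. So it is differentiable there, and all subgradients share the same $u_S$.

The dual norm is the Euclidean norm of the $k$ largest magnitudes, and $R^*(u_S)=1$. Hence the only constraint off $S$ is $|u_i|\le|u_S|^\downarrow_k$, where the bound is zero if $s<k$. The subgradient attaining it in every coordinate gives the closure of $\mathcal T$. Thus $\delta_1=\delta$ and $\Psi_1=\Psi$.

## 6 Conclusions

Additional subgradients affect the geometric measures in different ways. The worst-case loss for the width of a cone is logarithmic, and its leading term does not change until $\log M$ exceeds the statistical dimension. The loss for the compatibility constant falls from $p$ to $\sqrt p$ within about $\sqrt p\log p$ subgradients, and then stays there for all polynomial $M$.

Two questions remain open. For superpolynomial $M$, the two sides of (10) differ by a factor $\sqrt{\log(ep/\log M)}$. Also, our upper bounds show that good subgradients exist, but do not give an efficient way to choose them.

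## References

[1] S. Chen and A. Banerjee. Structured estimation with atomic norms: General bounds and applications. *NIPS*, 2015.

[2] S. Chatterjee, S. Chen, and A. Banerjee. Generalized Dantzig selector: Application to the $k$-support norm. *NIPS*, 2014.

[3] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[4] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[5] S. Negahban, P. Ravikumar, M. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. *Statist. Sci.*, 2012.

[6] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.

[7] M. Goemans, N. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.

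[8] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. *SODA*, 2012.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] A. De, S. Nadimpalli, R. O'Donnell, and R. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

[11] G. Ya. Lozanovskii. On some Banach lattices. *Siberian Math. J.*, 1969.

[12] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. System Sci.*, 1994.

[13] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.

[14] M. Bogdan, E. van den Berg, W. Su, and E. Candès. Statistical estimation and testing via the sorted $L_1$ norm. arXiv:1310.1969.

[15] W. Su and E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*, 2016.

[16] A. McDonald, M. Pontil, and D. Stamos. New perspectives on $k$-support and cluster norms. *J. Mach. Learn. Res.*, 2016.

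[17] A. Naor and T. Tao. Random martingales and localization of maximal inequalities. *J. Funct. Anal.*, 2010.

## Supplementary Material: Proof of Lemma 10

**Statement of Lemma:** *For $1\le M\le p/2$, we have $\Gamma(p,M)\ge cp\log(2M)/M$.*

We place the weights $1,\frac12,\dots,\frac1k$ on random coordinates. Each resulting vector has mass about $\log k$, but expansion prevents convex combinations from having many large entries. The use of expansion to obtain a weak-type bound is inspired by the argument for trees in [17].

*Proof:* Any $M$ points of the probability simplex are all at most $M/p$ in some coordinate. Hence $\Gamma(p,M)\ge p/M$, and we may assume that $M$ exceeds a large universal constant. Set

$$k=\lfloor M^{1/4}\rfloor,\qquad H=\sum_{r\le k}\frac1r\ge\frac{\log M}4,\qquad m=\Big\lfloor\frac p{2M}\Big\rfloor\ge\frac p{4M},\qquad\tau=\frac{80}m .$$

For $f=1,\dots,pM^2$, draw a tuple $(i_{f,1},\dots,i_{f,k})$, with all entries independent and uniform on $[p]$. Put $x^f=\sum_re_{i_{f,r}}/r$ and $K=\operatorname{conv}\{x^f\}$. We first show that two properties hold together with positive probability.

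*Property (a).* For $G\subseteq[p]$, call $(f,r)$ a *hit* if $i_{f,r}\in G$, and call $f$ *rich* if it has at least six hits. We require that for every $G$ of size $m$, the rich tuples have at most $8m$ hits in total.

Fix $G$. Let $V_f$ be the number of hits of $f$ if it is rich, and zero otherwise. A tuple has exactly $j$ hits with probability at most $(km/p)^j\le M^{-3j/4}$. Therefore

$$\mathbb EM^{V_f/4}\le1+\sum_{j\ge6}M^{-j/2}\le1+2M^{-3}.$$

There are at most $4mM^3$ tuples, so $\mathbb P(\sum_fV_f>8m)\le e^{8m}M^{-2m}$. There are at most $(4eM)^m$ sets $G$. Hence (a) fails with probability at most $(4e^9/M)^m<1/2$.

*Property (b).* Consider any $W\subseteq[p]$ with $|W|\ge p/2$, and any $y^1,\dots,y^M\in\{0,\frac1k,\dots,1\}^p$ with $\|y^j\|_1\le kp/M$. We require that some $f$ satisfy

$$\sum_{r:\ i_{f,r}\in W}\frac1r\ge\frac H4,\qquad\max_j\sum_{r\le k}y^j_{i_{f,r}}\le4. \tag{13}$$

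Fix $W$, the $y^j$ and $f$. The first sum lies in $[0,H]$ and has mean at least $H/2$, so the first inequality holds with probability at least $1/3$. Each sum in the second inequality has mean at most $k^2/M\le M^{-1/2}$. By the Chernoff bound, it exceeds $4$ with probability at most $(eM^{-1/2}/4)^4\le M^{-2}$. So (13) holds with probability at least $1/3-1/M\ge1/4$, independently over $f$. A union bound shows that (b) fails with probability at most

$$2^p(k+1)^{pM}(3/4)^{pM^2}<1/2 .$$

Fix tuples with both properties.

*Every $u\in K$ has fewer than $m$ entries above $\tau$.* Suppose instead that a convex combination $u=\sum_f\lambda_fx^f$ exceeds $\tau$ on a set $G$ of size $m$. By (a), at least $m/2$ points of $G$ receive at most $16$ hits from rich tuples.

The tuples that are not rich place total mass at most $1+\frac12+\dots+\frac15<3$ on $G$. So they supply $\tau/2$ or more to at most $6/\tau$ points. Any other point with at most $16$ rich hits must receive a hit $(f,r)$ with $\lambda_f/r\ge\tau/32$. The number of such pairs is at most $\sum_f32\lambda_f/\tau=32/\tau$. Thus $m/2\le38/\tau=19m/40$, a contradiction.

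*Conclusion.* Given $u^1,\dots,u^M\in K$, let $W$ be the set of coordinates where all of them are at most $\tau$. Then $|W|\ge p-Mm\ge p/2$. Obtain $y^j$ by rounding $u^j/\tau$ down to multiples of $1/k$ on $W$, and setting it to zero elsewhere. We have $\|y^j\|_1\le H/\tau\le kp/M$, so (b) provides a tuple $f$ satisfying (13).

Let $v$ be the indicator of $W\cap\{i_{f,1},\dots,i_{f,k}\}$. Then

$$h_K(v)\ge\langle x^f,v\rangle\ge\frac H4,\qquad\langle u^j,v\rangle\le\tau\Big(4+k\cdot\frac1k\Big)=5\tau\quad\text{for all }j .$$

Therefore $\alpha_M(K)\ge H/(20\tau)\ge cp\log(2M)/M$. ∎
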